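# A Determinism Theorem for Synchronous Programs with Pure Signals based on Topological Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synchronous languages use causality analysis to ensure that deterministic components have exactly one joint reaction. Zhang's synchronous dynamic logic (SDL) uses an unusual analysis: it first chooses a branch in every component, and then checks each combination of branches separately. We ask whether this still ensures determinism. For pure signals and sequential components that branch only on complementary tests, we prove that it does. In fact, it is enough to check the combinations that the analysis does not itself contradict. We call the one-instant programs passing this weaker check *causal*; they include those accepted by SDL and those accepted by Esterel. The proof counts reactions by topological degree. We also show that finding a reaction or a causality error is PPAD-complete, and that causal programs compute exactly the PPAD search problems with a unique solution. Deciding causality is coNP-complete.

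## 1 Introduction

In a synchronous model, time is a sequence of instants, and a signal is seen by all components at the instant of its emission. A component may also react to the absence of a signal. Hence the composition of deterministic components can have no consistent reaction, or several.

Esterel excludes these cases by its constructive semantics [2]. The presence or absence of signals is established one signal at a time, and a branch is entered only when its test has been established. Determinism follows because the analysis builds the reaction and every step is forced.

The synchronous programs (SPs) of Zhang's logic SDL [1] work in the opposite order. A conditional is a nondeterministic choice between branches that start with complementary tests. The semantics resolves all choices first, and then runs a Must-Can procedure, $\mathit{Mer}$, on each combination of branches. A combination completes, is discarded, or raises an error. A program is *well defined* if no error is raised. Different combinations are never compared, so nothing visibly prevents two of them from completing, or all of them from being discarded. Determinism is the main motivation for synchronous models given in [1], but the following question is not raised there.

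> Does a well-defined parallel composition of deterministic SPs have exactly one reaction at each instant?

In this paper we answer yes for sequential components with pure signals, the kind used in the case studies of [1]. Components may have private integer variables. One printed rule of [1] needs an evident correction, given in Sect. 2.

The result holds under a much weaker hypothesis. Guess the set of present signals, follow the branches it selects, and run the procedure. Call the guess *coherent* if the procedure establishes nothing that contradicts it. A coherent guess is a *reaction* if the run completes, and a *causality error* otherwise. For programs describing one instant of such a composition, we prove:

1. A coherent guess always exists. A program with no causality error, called *causal*, has exactly one reaction (Theorem 4.1).
2. Finding a coherent guess is PPAD-complete (Theorem 5.1).
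3. A search problem with unique solutions is in PPAD if and only if its instances can be compiled into causal programs whose reactions display the solutions (Theorem 5.2).
4. Deciding causality is coNP-complete, and deciding well-definedness is coNP-hard (Theorem 5.3).

Esterel's analysis of the same programs takes polynomial time. Choosing branches first therefore preserves determinism but changes the reason for it: the reaction of a causal program is a Brouwer fixed point. The third result concerns causal programs. We leave open the cost of computing the reaction in the smaller class of well-defined programs.

Sect. 2 recalls SPs, and Sect. 3 defines causality. Sect. 4 and 5 treat determinism and complexity. Sect. 6 gives examples, Sect. 7 discusses earlier work, and Sect. 8 concludes. The proofs of the results in Sect. 2–5 are in Appendices A and B.

## 2 Synchronous Programs

SPs with pure signals have the syntax
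$$
\begin{aligned}
p &::= \mathbf 1\mid\mathbf 0\mid\alpha\mid p;p\mid p\cup p\mid p^*\mid\cap(p,\dots,p),\\
\alpha &::= \epsilon\mid \mathit{evt}.\alpha,\\
\mathit{evt} &::= \psi?\mid x:=e\mid a\mid\hat a?\mid\bar a?.
\end{aligned}
$$
A *macro event* $\alpha$ lists the events of one instant, and $\epsilon$ ends the instant. The event $a$ emits the signal $a$, while $\hat a?$ and $\bar a?$ test its presence and absence. We call $\psi?$ and $x:=e$ *data events*. Parallel components communicate only by signals: a variable assigned in one occurs in no other.

A program is *sequential* if it does not contain $\cap$. Its *trecs* are obtained by resolving all choices and unfolding all stars, so each is $\mathbf 0$, $\mathbf 1$ or a finite sequence of macro events. The set $\mathit{val}(\cap(p_1,\dots,p_n))$ of state traces is a union over all tuples of trecs. A tuple containing $\mathbf 0$ contributes nothing. Otherwise, at each instant the finished components drop out, and $\mathit{Mer}$ merges the current macro events of the others [1, Def. 3.18–3.22]. It does so as follows.

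**Definition 2.1 (Runs).** A *selection* is a tuple $A=(\alpha_1,\dots,\alpha_n)$ of macro events. A *configuration* specifies an executed prefix of each $\alpha_i$. It determines two sets of signals.

- $\mathit{Must}$ is the set of signals already emitted.
- $\mathit{Pos}$ is the least set $U\supseteq\mathit{Must}$ closed under the following rule. If $A$ has an emission of $a$ such that every unexecuted signal test before it in its macro event is $\hat b?$ with $b\in U$, or $\bar b?$ with $b\notin\mathit{Must}$, then $a\in U$.

A *run* starts with empty prefixes, and each step executes the next event of one $\alpha_i$. Emissions and data events are always executable. The test $\hat b?$ is executable if $b\in\mathit{Must}$, and $\bar b?$ is executable if $b\notin\mathit{Pos}$.

**Proposition 2.1 (Properties of Runs).**

1. *Along a run, $\mathit{Must}$ grows and $\mathit{Pos}$ shrinks. All maximal runs end in the same configuration.*

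*Write $\mathit{Must}(A)$ and $\mathit{Pos}(A)$ for the final sets. Call the signals in $\mathit{Pos}(A)\setminus\mathit{Must}(A)$ undecided, and the others decided.*

2. *If $a\in\mathit{Pos}(A)$, then $A$ has an emission of $a$ such that every signal test before it is $\hat b?$ with $b\in\mathit{Pos}(A)$, or $\bar b?$ with $b\notin\mathit{Must}(A)$. If $a$ is undecided, so is one of these $b$.*

A selection has one of three outcomes.

- It is *complete* if all events are executed. Then $\mathit{Mer}$ returns the data events, unevaluated, as one macro event.
- It is *stuck* if some macro event is left waiting at $\bar b?$ with $b$ undecided. Then $\mathit{Mer}$ raises an error.
- Otherwise it is *blocked*, and $\mathit{Mer}$ returns $\mathbf 0$.

An SP is *well defined* if no call of $\mathit{Mer}$ in its valuation raises an error.

Two details of [1] deserve comment. First, our $\mathit{Pos}$ is its $\mathit{Must}\cup\mathit{Can}$. Its printed case 4(ii) compares $\bar b?$ with $\mathit{Can}$ alone, which would let $\bar b?$ succeed after $b$ has been emitted. We follow the accompanying explanation, which excludes this. Second, its case 5 can raise a further error when a signal is emitted more than once. This only shrinks the class of well-defined programs. It never applies to the programs that we prove well defined.

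## 3 Causal Programs

### 3.1 Deterministic Components

We read each trec other than $\mathbf 0$ as a word whose letters are events and $\epsilon$.

**Definition 3.1 (Deterministic SPs).** A sequential SP is *deterministic* if it has at least one such word and, for every prefix $u$ of these words, the set of letters that can follow $u$ is one of:

- the empty set;
- a single letter that is not a test;
- a pair $\{\hat a?,\bar a?\}$ or $\{\psi?,\neg\psi?\}$.

It is *strongly deterministic* if, in addition, none of its words is a proper prefix of another.

Thus the only free choice of a deterministic SP is whether to terminate. The frequency divider and the observers of [1, Sect. 6] are deterministic. A test-free environment is covered by fixing one of its trecs.

The macro events that a deterministic SP can perform next are the branches of a finite tree. Fix the current state. Since variables are private, we can evaluate the assignments along each branch and keep only the true side of each data test. Erasing the data events then leaves a tree of the following form.

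**Definition 3.2 (Instant Programs).** *Signal trees* are given by
$$t::=\epsilon\mid a.t\mid(\hat a?.t\ \cup\ \bar a?.t).$$
An *instant program* is a tuple $T=(t_1,\dots,t_n)$ of signal trees over a finite set $S$ of signals. We identify it with the SP $\cap(p_1,\dots,p_n)$, where $p_i$ is the union of the branches of $t_i$. A selection of $T$ takes one branch from each tree.

### 3.2 Coherent Guesses

**Definition 3.3 (Causality).** A *guess* is a set $X\subseteq S$. Let $A_X$ be the selection whose tests are all true when exactly the signals of $X$ are present. The guess is *coherent* if
$$\mathit{Must}(A_X)\subseteq X\subseteq\mathit{Pos}(A_X).$$
A coherent guess is a *reaction* if $A_X$ is complete, and a *causality error* otherwise. The program $T$ is *causal* if it has no causality error.

If a selection $A$ is complete, then $\mathit{Pos}(A)=\mathit{Must}(A)$, and all tests of $A$ are true in this set. Hence $X\mapsto A_X$ is a bijection from reactions to complete selections.

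For comparison, Berry's analysis [2] of an instant program repeats two rules. A signal is established present if one of its emissions lies only below tests established true. It is established absent if each of its emissions lies below a test established false. The program is *Berry-constructive* if every signal is eventually established.

**Proposition 3.1 (Sufficient Conditions for Causality).** *An instant program is causal if it has no stuck selection, and in particular if it is well defined. It is also causal if it is Berry-constructive.*

Sect. 6.1 shows that the two conditions are incomparable.

## 4 Determinism of Causal Programs

**Theorem 4.1 (Determinism).** *Every instant program has a coherent guess. Every causal instant program has exactly one reaction.*

For SDL this has the following consequence.

**Theorem 4.2 (Determinism of Well-Defined SPs).** *Let $p=\cap(p_1,\dots,p_n)$ be well defined, where the $p_i$ are deterministic sequential SPs with pure signals.*

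1. *Suppose that $p$ has run for some instants and reached a state $s$, and fix which components terminate at this point. If some component continues, then exactly one choice of next macro events is complete and passes all its data tests from $s$.*
2. *If the $p_i$ are strongly deterministic, then at most one trace of $p$ starts in each state. In particular, $\langle p\rangle\phi\to[p]\phi$ is valid.*

To prove Theorem 4.1, we replace guesses by real vectors. Each test receives a weight, and both weights of a signal vanish when its value is $1/2$. So one branch of a conditional fades out before the other fades in, and a real vector activates only one selection. This gives the following map.

**Proposition 4.1 (The Fixed-Point Map).** *For every instant program there is a continuous map $F:\mathbb R^S\to[0,1]^S$ with these properties, where $1_X$ is the indicator vector of $X$.*

1. *If $F(x)=x$, then $X=\{a:x_a>1/2\}$ is coherent. If this $X$ is a reaction, then $x=1_X$.*
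2. *If $X$ is a reaction and $\|x-1_X\|_\infty\le1/4$, then $F(x)=1_X$.*
3. *A circuit for $F$, using $\min$, $\max$ and rational affine functions, can be built in polynomial time.*

Brouwer's theorem now gives a coherent guess. The map $x-F(x)$ has degree $1$, and every reaction is a zero of local degree $1$. For a causal program there are no other zeros, so there is exactly one reaction. Appendix A gives the details.

## 5 Complexity of Causal Programs

PPAD is the class of search problems reducible in polynomial time to End-of-Line [5]. A reduction maps instances to instances, and maps every solution of the image back to a solution.

**Theorem 5.1 (Finding a Coherent Guess).** *Finding a coherent guess of an instant program is PPAD-complete. It is PPAD-hard even if every tree has at most two branching nodes and every signal has at most one emission.*

The source of hardness is the conditional $\hat u?.b.\epsilon\cup\bar u?.c.\epsilon$. Once a branch is chosen, one of $b,c$ is decided, even if $u$ never is. This is the behaviour of the PURIFY gate of [3].

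Theorem 5.1 leaves open whether only causality errors are hard to find. The next theorem determines the power of programs that have none.

**Theorem 5.2 (Expressiveness of Causal Programs).** *Let $R(I,w)$ be a polynomial-time relation, where the length $d$ of the bit string $w$ is a polynomial in $|I|$. Let $\mathcal I$ be any set of instances, each having exactly one solution $w$. The following are equivalent.*

1. *Finding the solution of $I\in\mathcal I$ reduces in polynomial time to End-of-Line.*
2. *Each $I\in\mathcal I$ can be compiled in polynomial time into a causal instant program, with distinguished signals $w_1,\dots,w_d$, whose reaction contains $w_i$ exactly when the $i$th bit of the solution is $1$.*

The End-of-Line instance in (1) may have many solutions, and the program given by Theorem 5.1 may then have many causality errors. The construction removes all of them. An inner program searches for the answer, while an outer register recognises the answer, holds it, and switches the search off within the same instant.

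For example, assume sub-exponentially secure indistinguishability obfuscation and one-way functions. Then the promise problem Sink-of-Verifiable-Line has no polynomial-time algorithm [7]. It has unique, efficiently checkable solutions and reduces to End-of-Line. Under this assumption, therefore, no polynomial-time algorithm computes the reactions of all causal instant programs.

**Theorem 5.3 (Checking Causality).** *Deciding whether an instant program is causal is coNP-complete. Deciding whether it is well defined is coNP-hard.*

Appendix B proves these three theorems.

## 6 Causal Programs in Examples

### 6.1 Comparing SDL with Esterel

Consider the trees
$$
\hat a?.b.\epsilon\cup\bar a?.c.\epsilon,\qquad
\hat b?.(\hat c?.e.\epsilon\cup\bar c?.\epsilon)\cup\bar b?.\epsilon,\qquad
\hat e?.\epsilon\cup\bar e?.a.\epsilon .
$$
Berry's analysis establishes no signal. However, no selection contains emissions of both $b$ and $c$, so $e$ is never in $\mathit{Pos}$. By Prop. 2.1(2), $a$ is then decided, and so are $b$ and $c$. The program is well defined, and its reaction is $\{a,b\}$.

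Conversely, consider
$$
\hat b?.\epsilon\cup\bar b?.g.\epsilon,\qquad
\hat g?.\epsilon\cup\bar g?.(\hat a?.\epsilon\cup\bar a?.a.\epsilon).
$$
Berry's analysis establishes that $b$ is absent, $g$ is present and $a$ is absent. But the selection $(\hat b?.\epsilon,\ \bar g?.\bar a?.a.\epsilon)$ is stuck, so the program is not well defined. Running both examples on disjoint signals gives a causal program that neither analysis accepts.

### 6.2 Encoding Cyclic Causal Structures

Let $G$ be a finite loopless digraph in which every directed cycle contains two vertices with a common parent. Give each vertex $k$ a function $\mu_k$ that maps a bit to one of its children or to "none". Tselentis and Baumeler [8] conjectured that exactly one bit vector $r$ satisfies
$$r_k=1\iff\mu_j(r_j)=k\text{ for every parent }j\text{ of }k.\tag{1}$$
Their siblings-on-cycles conjecture was recently settled by Wang, Chen and Wang [9]. We show that it is also a special case of Theorem 4.1.

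Use signals $a_k$, $n_k$ and, for each edge, $e_{jk}$. Each vertex $k$ has three trees:

- the first emits $a_k$ if all $e_{jk}$ are present;
- the second emits $n_k$ if $a_k$ is absent;
- the third emits $e_{k,\mu_k(0)}$ if $n_k$ is present and $e_{k,\mu_k(1)}$ otherwise, emitting nothing for "none".

Suppose $a_k$ is undecided in some selection. By Prop. 2.1(2), all $e_{jk}$ lie in $\mathit{Pos}$, and $a_j$ is undecided for some parent $j$. So there is a cycle of such vertices, and two of them, $k$ and $k'$, share a parent $j$. But no selection contains emissions of both $e_{jk}$ and $e_{jk'}$. Thus all $a_k$, and hence all signals, are decided, and the program is causal.

A reaction is determined by its signals $a_k$, and these satisfy (1). Conversely, a solution of (1) determines a set $X$ consisting of exactly the signals with an emission in $A_X$. Thus $\mathit{Must}(A_X)\subseteq X$. Positive tests lead only from $n$-signals to $e$-signals to $a$-signals, so three rounds of the closure rule give $X\subseteq\mathit{Pos}(A_X)$. Hence $X$ is coherent, and is a reaction. By Theorem 4.1, (1) has exactly one solution.

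## 7 Related Work

### 7.1 Causality Analysis

SPs and $\mathit{Mer}$ are due to Zhang [1], who adapted the Must-Can idea from Berry [2]. Berry's semantics has since been formalised in Coq [10]. Schneider et al. [11] enlarge the class of accepted programs by a more precise ternary evaluation. These analyses construct the reaction one signal at a time, whereas Theorem 4.1 needs no such order.

Mousavi [12] relates causality in Esterel to rules with negative premises. In that setting, $\mathit{Must}(A)$ and $\mathit{Pos}(A)$ play the role of the well-founded model [13] of the rules in one selection. Brouwer's theorem has been used to obtain many-valued stable models of logic programs [14]. Deducing uniqueness from degree is classical [15]. What we add is Prop. 4.1, which ties real fixed points to discrete runs.

The closest discrete uniqueness theorems are those of Shih and Dong [16], for Boolean networks with acyclic local interaction graphs, and of Wang, Chen and Wang [9], for classical processes. Their hypotheses constrain every global assignment and exclude direct self-dependence. Causality constrains only coherent guesses. It allows self-dependence, as in the second example of Sect. 6.1.

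### 7.2 Total Search Problems

Pure-Circuit, its PURIFY gate and the use of many purified samples come from Deligkas et al. [3]. The multiplexer in Appendix B is the classical hazard-free one [17].

The recent paper [18] studies promise problems reducible to a unique-solution version of End-of-Line, and proves hardness for generalized circuits with a unique exact solution. Theorem 5.2 does not require the End-of-Line instance to have a unique solution, and its circuits have only Boolean solutions even under three-valued gate constraints.

Baumeler and Wolf [19] show that cyclic circuits promised to have a unique Boolean fixed point characterise $\mathrm{UP}\cap\mathrm{coUP}$. Theorem 5.2 is the corresponding characterisation when uniqueness is guaranteed by the Must-Can check.

## 8 Conclusion and Future Work

For deterministic sequential components with pure signals, the branch-first semantics of SDL gives exactly one reaction per instant. This remains true when only coherent guesses are checked, and the resulting instant programs express exactly the PPAD problems with unique solutions.

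Two questions remain. We do not know whether the reaction of a well-defined instant program can be found in polynomial time. We have also not treated valued signals, where the choice of a branch can depend on a value received at the same instant.

## A Proofs for the Propositions and the Determinism Theorems

**Proof of Prop. 2.1.** (1) Consider a step from $c$ to $c'$. Clearly $\mathit{Must}_c\subseteq\mathit{Must}_{c'}$. An emission executed by this step has no unexecuted test before it, so $\mathit{Must}_{c'}\subseteq\mathit{Pos}_c$.

The set $\mathit{Pos}_c$ is closed under the rule of $c'$. Indeed, take an emission whose tests unexecuted in $c'$ meet the condition for $\mathit{Pos}_c$ and $\mathit{Must}_{c'}$. They also meet it for $\mathit{Pos}_c$ and $\mathit{Must}_c$, as does the test just executed, if any. So the emitted signal is in $\mathit{Pos}_c$. Hence $\mathit{Pos}_{c'}\subseteq\mathit{Pos}_c$.

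It follows that an executable event stays executable until it is executed. Two different steps from one configuration therefore commute. Since runs are finite, the final configuration is unique.

(2) If $a\in\mathit{Must}(A)$, take an executed emission of $a$. Otherwise take one that puts $a$ into $\mathit{Pos}(A)$ by the closure rule. The unexecuted tests before it meet the condition by that rule, and the executed ones meet it by (1). If all their signals are decided, all these tests are executable in the final configuration. The emission has then been executed, so $a$ is decided. ∎

For a coherent guess $X$, define $z_X(a)$ to be $1$ if $a\in\mathit{Must}(A_X)$, $0$ if $a\notin\mathit{Pos}(A_X)$, and $\bot$ otherwise. Call $\hat a?$ *settled true* if $z_X(a)=1$ and *settled false* if $z_X(a)=0$, and conversely for $\bar a?$.

**Lemma A.1.** *Let $X$ be coherent.*

1. *If all tests above some emission of $a$ are settled true, then $z_X(a)=1$.*
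2. *If every emission of $a$ lies below a test settled false, then $z_X(a)=0$.*
3. *If $z_X$ never takes the value $\bot$, then $X$ is a reaction.*

*Proof.* By coherence, a test settled true is true in $X$, and a test settled false is false in $X$. A test settled true is also executable in the final configuration. In (1), the emission therefore lies in $A_X$ and is executed. In (2), $A_X$ has no emission of $a$. In (3), every test of $A_X$ is settled true, so $A_X$ is complete. ∎

**Proof of Prop. 3.1.** Let $X$ be coherent and suppose $A_X$ is blocked. Every waiting test is then $\hat b?$ with $b\notin\mathit{Must}(A_X)$, or $\bar b?$ with $b\in\mathit{Must}(A_X)$. So $\mathit{Must}(A_X)$ is closed under the rule, and $\mathit{Must}(A_X)=X=\mathit{Pos}(A_X)$. The waiting tests are thus false in $X$, contrary to the definition of $A_X$. Hence every causality error gives a stuck selection, which proves the first claim.

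For the second, let $X$ be coherent. By Lemma A.1(1,2) and induction, every status established by Berry's analysis agrees with $z_X$. If all signals are established, Lemma A.1(3) applies. ∎

**Proof of Prop. 4.1.** For $x\in\mathbb R^S$, define the weights
$$
\omega_x(\hat b?)=\min(1,\max(0,4x_b-2)),\qquad
\omega_x(\bar b?)=\min(1,\max(0,2-4x_b)).
$$
For $y\in[0,1]^S$, let the *value* of $\hat b?$ be $\min(\omega_x(\hat b?),y_b)$, and let that of $\bar b?$ be $\omega_x(\bar b?)$. Put
$$
\Phi_x(y)_a=\max_{\text{emissions }e\text{ of }a\text{ in }T}\ \ \min_{\text{tests }\varrho\text{ above }e}\ \operatorname{value}(\varrho),
$$
where an empty maximum is $0$ and an empty minimum is $1$. Define
$$y^0=0,\qquad y^{k+1}=\Phi_x(y^k),\qquad F(x)=y^{|S|}.$$
Continuity and property (3) are immediate.

For each $\theta\in(0,1]$, the sets $\{a:y^k_a\ge\theta\}$ are the iterates from $\emptyset$ of a monotone operator on subsets of $S$. They are stationary from $k=|S|$ on. Hence
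$$\Phi_x(F(x))=F(x).\tag{2}$$

*Property (1).* Let $F(x)=x$, so that $\Phi_x(x)=x$, and let $X=\{a:x_a>1/2\}$. We show that every configuration in a run of $A_X$ satisfies the invariant

> (I) each executed $\hat b?$ has $x_b=1$, and each executed $\bar b?$ has $x_b=0$.

It holds initially. In any configuration satisfying (I), we have two facts.

(a) *If $a\in\mathit{Must}$, then $x_a=1$.* All tests above an executed emission of $a$ have been executed. By (I) they have value $1$ at $y=x$, so $x_a=\Phi_x(x)_a=1$.

(b) *If $a\notin\mathit{Pos}$, then $x_a=0$.* We show by induction on $k$ that $y^k_a>0$ implies $a\in\mathit{Pos}$. If $y^{k+1}_a>0$, some emission of $a$ lies only below tests of positive value. A test of positive weight is true in $X$, so this emission lies in $A_X$. Each $\hat b?$ above it has $y^k_b>0$, so $b\in\mathit{Pos}$. Each $\bar b?$ above it has $x_b<1/2$, so $b\notin\mathit{Must}$ by (a). Thus $a\in\mathit{Pos}$.

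By (a) and (b), the next step preserves (I). In the final configuration they give $\mathit{Must}(A_X)\subseteq X\subseteq\mathit{Pos}(A_X)$. If $X$ is a reaction, the three sets coincide, and (a) and (b) give $x=1_X$.

*Property (2).* Let $X$ be a reaction and $\|x-1_X\|_\infty\le1/4$. Tests true in $X$ have weight $1$, and the others have weight $0$. So only emissions in $A_X$ contribute to $\Phi_x$. They are all executed, so $F(x)_a=0$ for $a\notin X$.

For $a\in X$, use induction on the time of its first emission in a complete run. Each $\hat b?$ above that emission concerns a signal emitted earlier, so $F(x)_b=1$. Equation (2) gives $F(x)_a=1$. ∎

**Proof of Theorem 4.1.** We may assume $S\ne\emptyset$. By Brouwer's theorem, $F$ has a fixed point in $[0,1]^S$. Prop. 4.1(1) turns it into a coherent guess.

Now let $T$ be causal. We use the normalisation, homotopy invariance and additivity of the Brouwer degree [6, Ch. 1]. Put $\Omega=(-1,2)^S$ and $G(x)=x-F(x)$. For $t\in[0,1]$, the map $x-tF(x)$ has no zero on $\partial\Omega$, because $tF(x)\in[0,1]^S$. Hence $\deg(G,\Omega,0)=1$.

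By causality and Prop. 4.1(1,2), the zeros of $G$ are exactly the points $1_X$ with $X$ a reaction. Near such a point, $G(x)=x-1_X$, which has local degree $1$. By additivity, the number of reactions is $\deg(G,\Omega,0)=1$. ∎

**Proof of Theorem 4.2.** (1) Any choice of next macro events for the continuing components extends to a tuple of trecs with the given history. So $\mathit{Mer}$ is called on that choice in the valuation of $p$, and the choice is not stuck.

Let $T$ be the instant program obtained in state $s$ as in Sect. 3.1. Its selections are exactly the choices that pass their data tests, with the data events erased. Erasing them does not change the outcome of a run. Thus $T$ has no stuck selection. By Prop. 3.1 and Theorem 4.1, exactly one of its selections is complete.

(2) For strongly deterministic components, the history determines which components terminate. By (1) it also determines the next macro events. Since variables are private, these determine the next state. Induction on the instants shows that two traces from the same state coincide. ∎

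## B Proofs for the Complexity Theorems

**Definition B.1 (Networks).** A *network* is a finite set of nodes, each the output of exactly one gate. Cycles are allowed. A *solution* is a map $z$ from nodes to $\{0,1,\bot\}$ satisfying the following constraints, where $0$ and $1$ are called *pure*.

- $v=\mathrm{NOT}(u)$: if $z(u)$ is pure, then $z(v)=1-z(u)$.
- $w=\mathrm{AND}(u,v)$: if both inputs are $1$, then $z(w)=1$; if either is $0$, then $z(w)=0$.
- $(v,w)=\mathrm{SPLIT}(u)$: if $z(u)$ is pure, then $z(v)=z(w)=z(u)$; in all cases, $z(v)=1$ or $z(w)=0$.

Pure-Circuit is the analogous problem with two kinds of gates. A NOR gate outputs $1$ if both inputs are $0$, and $0$ if either is $1$. A PURIFY gate copies a pure input to both of its outputs, and always has at least one pure output. Pure-Circuit is PPAD-complete [3, Theorem 2.1]. We can build NOR from NOT and AND, and the constraint of SPLIT implies that of PURIFY. So solving networks is PPAD-hard.

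For a network $N$, the instant program $T(N)$ has a signal for each node and a fresh signal $c$ for each SPLIT gate. Its trees are:
$$
\begin{aligned}
\mathrm{NOT}:&\quad \hat u?.\epsilon\cup\bar u?.v.\epsilon,\\
\mathrm{AND}:&\quad \hat u?.(\hat v?.w.\epsilon\cup\bar v?.\epsilon)\cup\bar u?.\epsilon,\\
\mathrm{SPLIT}:&\quad \hat u?.w.\epsilon\cup\bar u?.c.\epsilon
\quad\text{and}\quad \hat c?.\epsilon\cup\bar c?.v.\epsilon.
\end{aligned}
$$

**Lemma B.1.** *If $X$ is a coherent guess of $T(N)$, then $z_X$ restricts to a solution of $N$. If this solution is pure at every node, then $X$ is a reaction.*

*Proof.* All constraints with pure premises follow from Lemma A.1(1,2). For SPLIT, the selection $A_X$ omits the emission of $w$ or that of $c$. So $z_X(w)=0$ or $z_X(c)=0$, and the latter gives $z_X(v)=1$.

If all nodes are pure, each $c$ is pure by Lemma A.1(1,2), and Lemma A.1(3) applies. ∎

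**Proof of Theorem 5.1.** Runs take polynomial time, so we can check coherence and compute $z_X$ efficiently. Hardness follows from Lemma B.1, and $T(N)$ meets the stated restrictions.

Etessami and Yannakakis [4] prove that finding an exact fixed point is in PPAD for self-maps of a cube given by circuits over $\min$, $\max$ and rational affine functions. Membership follows by Prop. 4.1(1,3). ∎

For Theorem 5.2 we need two devices.

*Fans.* A fan of length $L$ from $u$ consists of $r_0=u$ and $(u_j,r_j)=\mathrm{SPLIT}(r_{j-1})$ for $1\le j\le L$. In every solution:

- (F1) if $z(u)$ is pure, then all $z(u_j)$ equal it;
- (F2) if $j<k$, then $z(u_j)=1$ or $z(u_k)=0$.

For (F2), note that $z(u_j)\ne1$ forces $z(r_j)=0$. In particular, at most one $u_j$ has value $\bot$.

*Circuits.* An acyclic Boolean circuit, with OR expressed by De Morgan's law, computes correctly on pure inputs. We implement threshold and majority functions by polynomial-size AND/OR circuits, for example sorting networks. A circuit for threshold $\theta$ then outputs $1$ if at least $\theta$ inputs are $1$, and outputs $0$ if fewer than $\theta$ inputs are nonzero. Indeed, by induction, a gate has value $1$ if it evaluates to $1$ when $\bot$ inputs are replaced by $0$. Dually, it has value $0$ if it evaluates to $0$ when they are replaced by $1$.

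**Proof of Theorem 5.2.** The only coherent guess of a causal program is its reaction. So (2) implies (1) by Theorem 5.1.

Assume (1), and let $w^*$ be the solution of $I$. Composing reductions, we construct in polynomial time:

- a network $N$, with $m$ nodes;
- a Boolean circuit $D$ that outputs $w^*$ on the code of every solution of $N$, where $1,\bot,0$ are coded as $11,10,00$;
- a Boolean circuit $V$ that accepts only $w^*$.

We build a network $N'$ containing nodes $w_1,\dots,w_d$, in three parts.

*The register.* Attach a fan of length $4d+1$ to each $w_i$. The $j$th outputs of these fans form the $j$th *copy* of $w$. Let $h=(h_1,\dots,h_d)$ be the bitwise majority of the copies. Apply $V$ to each copy, and let $g$ be the threshold-$(3d+1)$ function of the results. Put
$$(\mathit{hold},\mathit{stop})=\mathrm{SPLIT}(g).$$

*The search.* Replace each node $u$ of $N$ by two nodes $u^{\rm in}$ and $u^{\rm out}$. The gates of $N$ now read the former and write the latter. Let $K=2m+1$. Attach a fan $u_1,\dots,u_{2K+1}$ to $u^{\rm out}$, and put
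$$u^{\rm in}=u_{K+1}\wedge\neg\mathit{stop}.$$
For $1\le k\le K$, the $k$th *sample* consists of the pairs $(u_k,u_{K+1+k})$ for all nodes $u$ of $N$. Apply $D$ to each sample, and let $y=(y_1,\dots,y_d)$ be the bitwise majority of the results.

*The feedback.* Put
$$w_i=(\mathit{hold}\wedge h_i)\vee(\neg\mathit{hold}\wedge y_i)\vee(h_i\wedge y_i).\tag{3}$$

Let $z$ be any solution of $N'$.

*Claim 1: if $z(\mathit{stop})=0$, then $z(y)=w^*$.* Each fan has at most one output equal to $\bot$, so at least $m+1$ samples are pure. Take one of them. By (F2), none of its pairs is $01$, so it codes an assignment $r$ to the nodes of $N$. This assignment has two properties.

- If $r(u)$ is pure, then $z(u_{K+1})=r(u)$ by (F2), and hence $z(u^{\rm in})=r(u)$.
- If $z(u^{\rm out})$ is pure, then $r(u)=z(u^{\rm out})$ by (F1).

The premises of gate constraints assert only pure values of inputs, so they pass from $r$ to $z$. The conclusions assert only pure values of outputs, or a disjunction of these, so they pass back from $z$ to $r$. Thus $r$ solves $N$, and $D$ returns $w^*$ on this sample. This holds for a majority of the samples, which proves the claim.

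*Claim 2: if $z(\mathit{hold})\ne0$, then $z(h)=w^*$.* Here $z(g)\ne0$, so $V$ has nonzero output on at least $3d+1$ copies. At most $d$ copies contain $\bot$. Hence at least $2d+1$ of the $4d+1$ copies are pure and accepted, and these equal $w^*$. This proves the claim.

Recall that $z(\mathit{hold})=1$ or $z(\mathit{stop})=0$. There are three cases.

- If $z(\mathit{hold})=1$, then $z(h)=w^*$, and (3) gives $z(w)=w^*$.
- If $z(\mathit{hold})=0$, then $z(y)=w^*$, and (3) gives $z(w)=w^*$.
- If $z(\mathit{hold})=\bot$, then $z(h)=z(y)=w^*$. When $w^*_i=1$, the last disjunct of (3) is $1$. When $w^*_i=0$, all three disjuncts are $0$. Again $z(w)=w^*$.

So all copies equal $w^*$. It follows that $z(g)=z(\mathit{stop})=1$, and that $z(u^{\rm in})=0$ for all $u$. Every cycle of $N'$ passes through some $w_i$ or some $u^{\rm in}$, and these nodes are pure. Gates with pure inputs have pure outputs, so every node is pure.

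By Lemma B.1, every coherent guess of $T(N')$ is a reaction, and it contains $w_i$ exactly when $w^*_i=1$. This proves (2). ∎

**Proof of Theorem 5.3.** A causality error can be checked in polynomial time, so causality is in coNP.

For hardness, take a CNF formula with nonempty clauses $C_1,\dots,C_r$, where $r\ge1$. Use a signal $o$, a signal $c_k$ for each clause, and signals $a_j,t_j,f_j$ for each variable. The signals $t_j$ and $f_j$ represent the two literals of variable $j$. The trees are:

- for each variable, $\hat o?.\epsilon\cup\bar o?.a_j.\epsilon$ and $\hat a_j?.t_j.\epsilon\cup\bar a_j?.f_j.\epsilon$;
- for each clause, a tree that tests its literal signals in turn and, at the first present one, emits $c_k$ and ends;
- a tree that tests $c_1,\dots,c_r$ in turn, ends at the first absent one, and emits $o$ if all are present.

Suppose the formula is unsatisfiable, and let $A$ be any selection. If $o\in\mathit{Pos}(A)$, then by Prop. 2.1(2) every clause has a literal signal in $\mathit{Pos}(A)$. Since $\mathit{Pos}(A)$ never contains both $t_j$ and $f_j$, this would satisfy the formula. So $o$ is decided. By Prop. 2.1(2), the $a_j$, then the $t_j$ and $f_j$, and then the $c_k$ are decided. No selection is stuck or emits a signal twice. The program is therefore well defined, and hence causal.

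Suppose instead that the formula has a satisfying assignment. Let $X$ contain all $c_k$, the signals $a_j,t_j$ of the true variables, and the signals $f_j$ of the false ones. In any configuration of $A_X$ with $\mathit{Must}=\emptyset$, the closure rule puts all $a_j$, all of $X$, and $o$ into $\mathit{Pos}$. Every emission lies after a positive test, after $\bar o?$, or after some $\bar a_j?$, and none of these is executable in such a configuration. So nothing is ever emitted, and $X$ is a causality error. The program is not causal, and by Prop. 3.1 it is not well defined. ∎
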